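# Detecting Persistent Minimizers of Regularized Taylor Models in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subproblem of the adaptive regularization method AR$p$ can have many local minimizers. Cartis, Hauser, Liu, Welzel and Zhu call such a minimizer *persistent* if it survives as the regularization parameter grows to infinity. They characterize the persistent minimizers of univariate models under a simple-root assumption, and apply this test heuristically along the step in higher dimensions. We extend their characterization to every dimension and order. The persistent minimizers form a single analytic arc, parametrized by the norm, unless that arc ends at a singular point. This exception never occurs in one dimension and, whatever the higher derivatives, occurs only for a null set of gradients. The resulting exact test runs in polynomial time, in unbounded dimension, when the Taylor polynomial is quadratic in all but a fixed number of variables. For $p=3$ this covers tensors given with bounded slice rank. For bounded multilinear rank we also decide all singular cases in polynomial time. For $p=2$ the persistent minimizers are exactly the global ones. Without a restriction on the tensors, deciding persistence is PSPACE-complete on regular instances for every fixed $p\ge3$.

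## 1 Introduction

Our subject is the subproblem of the AR$p$ method [6] for minimizing a smooth function $f\colon\mathbb R^d\to\mathbb R$. Let $p\ge2$, and let $t$ be the Taylor polynomial of $f$ of order $p$ at an iterate where $g=\nabla t(0)\ne0$. The trial step is an approximate local minimizer of

$$
m_\sigma(s)=t(s)+\frac{\sigma}{p+1}\|s\|^{p+1}.
$$

When $p\geq 3$ and $\sigma$ is small, some local minimizers of $m_\sigma$ say little about $f$. Cartis, Hauser, Liu, Welzel and Zhu [9] introduced the following distinction, which we give in an equivalent form.

**Definition 1.1.** A local minimizer $s$ of $m_{\sigma_1}$ with $\sigma_1>0$ is a *regularized minimizer* of $t$. It is *persistent* if there is a continuous curve $\chi\colon[\sigma_1,\infty)\to\mathbb R^d$ with $\chi(\sigma_1)=s$ such that each $\chi(\sigma)$ is a local minimizer of $m_\sigma$. Otherwise it is *transient*.

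Their detection result [9, Theorem 4.7] concerns $d=1$. Suppose that $t'(0)<0$, and let $\bar\alpha$ be the first positive root of either polynomial

$$
t'(\alpha),\qquad t''(\alpha)\alpha-p\,t'(\alpha), \tag{1}
$$

with $\bar\alpha=\infty$ if there is none. Provided that this root, when it exists, is simple, the set of persistent minimizers contains $(0,\bar\alpha)$ and is contained in $(0,\bar\alpha]$.

For $d>1$, they restrict $t$ to the line spanned by the step and reject the step if it is transient for this restriction, or *directionally transient*. This saves function evaluations in their experiments. It does not, however, decide persistence.

**Example 1.2.** Let $p=3$ and $d=2$.

- For $t(x,y)=-8x+279y^2-40x^2y$, the point $(4,1)$ is the unique global minimizer of $m_{82/17}$. It is persistent but directionally transient.
- For $t(x,y)=-6x-y^3$, the point $(1,2)$ is a nondegenerate local minimizer of $m_{6/5}$. It is transient but directionally persistent.

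Both claims are verified in Appendix A.

**Existing literature.** Two results of [9] hold in all dimensions: persistent curves converge to the origin (Theorem 4.5), and global minimizers are persistent when $p=2$ (Theorem 4.6). Welzel et al. [20] showed that the choice of model minimizer affects the local rate of AR$p$. Related work treats global optimality for the AR3 model [21], local minimizers of cubics [1], and the complexity of constrained cubic regularization [14]. We know of no earlier characterization of persistence for $d\ge2$.

Several of our tools are classical. Parametrizing a solution curve through its folds is standard in continuation and parametric optimization [2, 13]. Eliminating quadratic variables by Cramer's rule on several charts follows Grigoriev and Pasechnik [11]; see [3] for partly quadratic systems. Other path-following problems are known to be hard. Richter-Gebert and Kortenkamp [16] proved NP-hardness of tracing constructions with angle bisectors, which act as square roots. Goldberg, Papadimitriou and Savani [10] proved PSPACE-completeness for homotopy methods for fixed points and equilibria. Our reduction also uses Bennett's idea of erasing intermediate results by recomputing them [5].

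**Contributions.** We replace the univariate theorem by a multivariate one and determine when it yields an efficient test.

- Theorem 2.3 describes the persistent minimizers for all $d$ and $p$. For $d=1$ it removes the simple-root assumption of [9] and settles the endpoint (Corollary 2.5). Theorem 2.6 proves the converse of [9, Theorem 4.6].
- Theorem 3.1 decides persistence on regular instances of size $n$ in time $n^{(k+2)^{O(1)}}$ if $t$ is quadratic in all but $k$ variables. The algorithm also recognizes whether an instance is regular.
- Theorem 3.3 gives a polynomial-time test with no regularity assumption if the terms of degree at least three depend on a fixed number of linear forms. This includes every fixed dimension.
- Theorem 4.1 shows that, for each fixed $p\ge3$, no polynomial-time test covers all tensors unless P = PSPACE.

### 1.1 Computational model and preliminaries

An *instance* $(t,s)$ consists of $p$ in unary, a rational polynomial $t$ of degree at most $p$ listed by its monomials, and a rational regularized minimizer $s$. Time is counted in bit operations.

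We use the following facts about semialgebraic sets. For (R1)–(R3), see [4].

- **(R1)** A semialgebraic set has finitely many connected components, each semialgebraic and semialgebraically path connected. Every point of its closure is the endpoint of a semialgebraic curve in it (curve selection). Bounded semialgebraic curves have limits at their ends. The critical values of a polynomial map into $\mathbb R^d$ form a semialgebraic set of dimension less than $d$.
- **(R2)** The projection of a semialgebraic set onto its first coordinate is semialgebraically trivial over each interval left after removing finitely many values (Hardt's theorem).
- **(R3)** Suppose a set in $\mathbb R^\ell$ is given by a quantifier-free formula whose length and degrees are at most $n$. Such formulas for its components and coordinate projections can be computed, and emptiness decided, in time $n^{(\ell+1)^{O(1)}}$. For a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time.
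- **(R4)** Deciding whether two rational points lie in the same component of a set given by a quantifier-free formula of bounded degree is in PSPACE [7].

**Structure of the paper.** Section 2 proves the characterization, Section 3 derives the algorithms, and Section 4 treats unrestricted tensors. Two proofs are deferred to Appendix B.

**Notation and definitions.** Norms are Euclidean, or induced by the Euclidean norm. A local minimizer is *nondegenerate* if the Hessian there is positive definite. For $s\ne0$, put

$$
\lambda(s)=-\frac{\nabla t(s)^\top s}{\|s\|^2},\qquad
\sigma(s)=\frac{\lambda(s)}{\|s\|^{p-1}},\qquad
A(s)=\nabla^2t(s)+\lambda(s)\Big(I+(p-1)\frac{ss^\top}{\|s\|^2}\Big),
$$

and let $Z=\{s\ne0:\nabla t(s)+\lambda(s)s=0\}$. A point $s$ is stationary for $m_\sigma$ exactly when $s\in Z$ and $\sigma=\sigma(s)$. In that case $\nabla^2m_\sigma(s)=A(s)$. Finally, define

$$
Z_+=\{s\in Z: A(s)\succ0\text{ on }s^\perp\},\qquad
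K=\{s\in Z_+:\lambda(s)>0,\ \det A(s)\ge0\}.
$$

By a Schur complement, $\det A\ge0$ is equivalent to $A\succeq0$ on $Z_+$. Hence

$$
K=\{s\in Z:\lambda(s)>0,\ A(s)\succeq0,\ \det(A(s)+ss^\top)\ne0\}. \tag{2}
$$

We also recall that a symmetric matrix $A$ is positive semidefinite if and only if all coefficients of $\mu\mapsto\det(A+\mu I)$ are nonnegative.

## 2 Persistent minimizers in arbitrary dimension

The functions $\lambda$ and $\det A$ will take over the roles of the two polynomials in (1). The positive half-line will be replaced by a curve of stationary points.

### 2.1 Following stationary points by their norm

**Lemma 2.1.** Let $s_0\in Z_+$, $\alpha_0=\|s_0\|$ and $\sigma_0=\sigma(s_0)$. Near $s_0$, the set $Z$ is an analytic curve $\phi(\alpha)\in Z_+$ with $\|\phi(\alpha)\|=\alpha$. The function $\hat\sigma=\sigma\circ\phi$ satisfies

$$
\hat\sigma'(\alpha)=-\frac{\det A(\phi(\alpha))}{\alpha^p\det A_\perp(\phi(\alpha))}, \tag{3}
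$$

where $A_\perp(s)$ is the compression of $A(s)$ to $s^\perp$, with determinant $1$ if $d=1$. Moreover, $s_0$ is a local minimizer of $m_{\sigma_0}$ if and only if $\alpha_0$ is a local minimizer of $m_{\sigma_0}\circ\phi$, and

$$
(m_{\sigma_0}\circ\phi)'(\alpha)=(\sigma_0-\hat\sigma(\alpha))\,\alpha^p. \tag{4}
$$

*Proof.* The Jacobian of the equations $\nabla t(s)+\lambda s=0$ and $(\|s\|^2-\alpha^2)/2=0$ with respect to $(s,\lambda)$ is

$$
\begin{pmatrix}\nabla^2t+\lambda I&s\\ s^\top&0\end{pmatrix}.
$$

It is nonsingular at $s_0$, since its leading block is positive definite on $s_0^\perp$. The analytic implicit function theorem gives $\phi$.

Put $e=\phi/\alpha$, so that $e^\top\phi'=1$. Differentiating $\nabla m_{\hat\sigma(\alpha)}(\phi(\alpha))=0$ yields $A\phi'=-\hat\sigma'\alpha^pe$. Multiplying on the left by $e^\top\operatorname{adj}A$ gives (3). The identity $\nabla m_{\sigma_0}(\phi)=(\sigma_0-\hat\sigma)\alpha^pe$ gives (4).

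Now take polar coordinates $(\alpha,\xi)$ near $s_0$. At $s_0$, the Hessian of $t$ in $\xi$ represents the positive definite form $A_\perp(s_0)$. So $t$ is strictly convex in $\xi$ on a product neighbourhood. Within that neighbourhood, the point $\phi(\alpha)$ is stationary for $t$ on the sphere of radius $\alpha$. It therefore minimizes $t$, and hence $m_{\sigma_0}$, on that part of the sphere. The equivalence follows. ∎

Let $a_j\ge\|\nabla^jt(0)\|$, and fix $r_0>0$ with

$$
\sum_{j=2}^p\frac{j\,a_j}{(j-1)!}\,r_0^{\,j-1}<\|g\|. \tag{5}
$$

For rational $t$, a rational $r_0$ can be computed in polynomial time.

**Lemma 2.2.** For each $\alpha\in(0,r_0]$ there is exactly one $s\in Z$ with $\|s\|=\alpha$ and $\lambda(s)\ge0$. It satisfies $\lambda(s)>0$ and $A(s)\succ0$.

*Proof.* Let $\beta=\sum_{j=2}^pa_j\alpha^{j-2}/(j-2)!$. On the ball of radius $\alpha$ we have $\|\nabla^2t\|\le\beta$ and, by (5),

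$$
\|\nabla t\|\ge\|g\|-\sum_{j=2}^p\frac{a_j\alpha^{j-1}}{(j-1)!}>\alpha\beta.
$$

A minimizer of $t$ on the ball thus lies on the boundary, and belongs to $Z$ with $\lambda\ge0$.

Conversely, any $s$ as in the statement has $\lambda(s)=\|\nabla t(s)\|/\alpha>\beta$. Hence $A(s)\succ0$, and $t+\lambda(s)\|\cdot\|^2/2$ is strictly convex on the ball with stationary point $s$. So $s$ is the unique minimizer of $t$ on the sphere. ∎

### 2.2 The persistent arc

**Theorem 2.3.** Let $t$ be a polynomial of degree at most $p$ on $\mathbb R^d$ with $g\ne0$. There are $\bar\alpha\in(r_0,\infty]$ and a unique maximal continuous curve $\phi\colon(0,\bar\alpha)\to K$ with $\|\phi(\alpha)\|=\alpha$. The curve is analytic, and $\sigma(\phi(\alpha))$ decreases strictly from $\infty$ to a limit $\bar\sigma\ge0$. Its points are exactly the persistent minimizers $s$ with $\sigma(s)>\bar\sigma$.

If $\bar\alpha<\infty$, then $\bar s=\lim_{\alpha\uparrow\bar\alpha}\phi(\alpha)$ exists. Exactly one of the following cases holds.

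- **(a) Unbounded arc.** $\bar\alpha=\infty$. Then $\bar\sigma=0$.
- **(b) Stationary end.** $\nabla t(\bar s)=0$. Then $\bar\sigma=0$.
- **(c) Fold.** $\nabla t(\bar s)\ne0$ and $\bar s\in Z_+$. Then $\det A$ changes sign along $Z$ at $\bar s$, and $\bar s$ is not a regularized minimizer.
- **(d) Singular end.** $\nabla t(\bar s)\ne0$ and $\bar s\notin Z_+$.

In cases (a)–(c), the set of all persistent minimizers is

$$
\{\phi(\alpha):0<\alpha<\bar\alpha\}.
$$

Case (d) is impossible if $d=1$. For any $d$ and any fixed $\nabla^2t(0),\dots,\nabla^pt(0)$, it occurs only for $g$ in a semialgebraic set of dimension less than $d$.

*Proof.* *The arc.* Lemma 2.2 determines $\phi$ on $(0,r_0]$. Lemma 2.1 shows that it is continuous there and extends within $K$ slightly beyond $r_0$. Two continuous extensions agree on a closed set, which is also open by Lemma 2.1. So there is a unique maximal extension, and it is analytic.

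By (3), $\hat\sigma'\le0$. Also $\hat\sigma(\alpha)=\|\nabla t(\phi(\alpha))\|/\alpha^p\to\infty$ as $\alpha\to0$. Being analytic and nonconstant, $\hat\sigma$ is strictly decreasing. By (4) and Lemma 2.1, each $\phi(\alpha)$ is a local minimizer of its model. Thus $\psi=\phi\circ\hat\sigma^{-1}$ is a continuous curve of local minimizers on $(\bar\sigma,\infty)$, and all its points are persistent.

*Uniqueness above $\bar\sigma$.* Let $\chi$ be as in Definition 1.1. We have $\sigma=\|\nabla t(\chi(\sigma))\|/\|\chi(\sigma)\|^p$. As observed in [9], the quotient $\|\nabla t(s)\|/\|s\|^p$ is bounded away from the origin. Hence $\|\chi(\sigma)\|<r_0$ for large $\sigma$, and then $\chi(\sigma)=\psi(\sigma)$ by Lemma 2.2.

The set on which $\chi=\psi$ is closed in their common domain. It is also open, because $Z$ coincides locally with the arc and $\hat\sigma$ is injective. So $\chi=\psi$ on the whole common domain.

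It follows that a persistent minimizer off the arc has $0<\sigma(s)\le\bar\sigma$. If one exists, then by continuity of its curve,

$$
\bar\sigma>0\quad\text{and}\quad\lim_{\sigma\downarrow\bar\sigma}\psi(\sigma)\text{ is a local minimizer of }m_{\bar\sigma}. \tag{6}
$$

*The end of the arc.* In case (a), $\bar\sigma=0$ since $\nabla t$ has degree at most $p-1$. So (6) fails.

Suppose that $\bar\alpha<\infty$. The arc is connected, closed and open in the semialgebraic set $K\cap\{\|s\|<\bar\alpha\}$. It is therefore semialgebraic, and $\bar s$ exists by (R1). By continuity, $\bar s\in Z$, $\lambda(\bar s)\ge0$ and $A(\bar s)\succeq0$. In case (b), $\bar\sigma=0$ and (6) fails again.

In case (c), Lemma 2.1 continues $\phi$ analytically past $\bar\alpha$, within $Z_+$ and with $\lambda>0$. By maximality, $\det A(\phi(\alpha))$ is not nonnegative on any right neighbourhood of $\bar\alpha$. By analyticity, it is negative immediately to the right. There (3) gives $\hat\sigma>\bar\sigma$, so (4) shows that $m_{\bar\sigma}\circ\phi$ decreases strictly. Hence $\bar s$ is not a local minimizer, and (6) fails.

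*Singular ends.* In case (d), the semidefinite matrix $A(\bar s)$ has a null vector $v\ne0$ orthogonal to $\bar s$. This is impossible for $d=1$. In general, consider

$$
\Phi(s,\lambda)=\nabla t(s)-g+\lambda s,
$$

which does not depend on $g$. Its value at $(\bar s,\lambda(\bar s))$ is $-g$, and $v^\top$ annihilates its Jacobian $[\nabla^2t+\lambda I,\ s]$ there. So $-g$ is a critical value of $\Phi$, and (R1) applies. ∎

Call $(t,s)$ *regular* unless case (d) occurs with $\bar\sigma\ge\sigma(s)$. Let $K_0$ be the connected component of $K$ that meets the ball $\|s\|\le r_0$.

**Corollary 2.4.** The set $K_0$ is the arc of Theorem 2.3, together with $\bar s$ in case (c). If $(t,s)$ is regular, then the regularized minimizer $s$ is persistent if and only if $s\in K_0$.

*Proof.* The set described is connected. It is closed in $K$, since $\bar s\in K$ only in case (c). It is open in $K$ by Lemma 2.1, since the continuation past a fold leaves $K$. So it equals $K_0$. The second claim follows from Theorem 2.3, as a fold is not a regularized minimizer. ∎

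In particular, every regularized minimizer of norm at most $r_0$ is persistent. This supplies a stopping rule for continuation in $\sigma$, whose absence is noted in [9, Section 4.3].

### 2.3 Univariate and second-order models

**Corollary 2.5.** Let $d=1$ and $t'(0)<0$. Let $\bar\alpha$ be the smallest positive number that is a root of $t'$ or a root of odd multiplicity of $t''(\alpha)\alpha-pt'(\alpha)$, with $\bar\alpha=\infty$ if there is none. The persistent minimizers are exactly the points of $(0,\bar\alpha)$.

*Proof.* Here $Z_+=\mathbb R\setminus\{0\}$, $\lambda=-t'(\alpha)/\alpha$ and $A=(t''(\alpha)\alpha-pt'(\alpha))/\alpha$. Thus $\phi(\alpha)=\alpha$, its maximal interval is $(0,\bar\alpha)$, and case (d) cannot occur. ∎

**Theorem 2.6.** Let $p=2$ and $H=\nabla^2t(0)$. A regularized minimizer $s$ is persistent if and only if $H+\lambda(s)I\succeq0$, that is, if and only if it is a global minimizer of its model.

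*Proof.* The last two conditions are equivalent by [8, Theorem 3.1], and they imply persistence by [9, Theorem 4.6].

Conversely, let $s$ be persistent with curve $\chi$. Suppose that $Hv=\mu v$ with $\|v\|=1$ and $\mu+\lambda(s)<0$. Since $\chi(\sigma)\to0$, we have $\lambda(\chi(\sigma))\to\infty$. So $\lambda=-\mu$ somewhere on the curve, and stationarity there gives $v^\top g=0$.

We conclude as in the theory of local nonglobal minimizers [12, 15]. Stationarity at $s$ gives $(\mu+\lambda(s))v^\top s=0$. Hence $v^\top s=0$ and $v^\top A(s)v=\mu+\lambda(s)<0$, a contradiction. ∎

**Remark 2.7.** Case (d) is a true exception. For $p=2$ and $t=-x-y^2/2$, the arc ends at the singular point $(1,0)$. All points $(1,y)$ are persistent by Theorem 2.6, so the persistent set branches there.

## 3 Detecting transient minimizers for low-rank tensors

Corollary 2.4 turns persistence into a connectivity question. We now answer it by computing in a few variables, even when $d$ is large.

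### 3.1 Models that are quadratic in all but $k$ variables

Suppose that the input includes an invertible rational matrix $[U\ W]$, where $U$ has $k$ columns, such that

$$
w\mapsto t(Uu+Ww)\text{ has degree at most two for every }u. \tag{7}
$$

For $p=3$, such a matrix exists when

$$
\nabla^3t(0)[s]^3=\sum_{i=1}^k(v_i^\top s)(s^\top B_is)
$$

with rational $v_i$: let $W$ span the vectors orthogonal to all $v_i$. These tensors have *slice rank* at most $k$. The matrices $B_i$, the Hessian and the gradient are unrestricted. For example, $k$ secant updates of Welzel and Hauser, started from zero, give a tensor of this form [19, Theorem 4.1(c)]. The models of Schnabel and Chow [17] built from $k$ past steps also satisfy (7).

**Theorem 3.1.** Given an instance of size $n$ satisfying (7), one can determine in time $n^{(k+2)^{O(1)}}$ whether it is regular and, if it is, whether $s$ is persistent.

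*Proof.* *Charts.* Write points as $x=Uu+Ww$. By (7),

$$
W^\top(\nabla t(x)+\lambda x)=N(u,\lambda)w+b(u,\lambda), \tag{8}
$$

where $b$ and the symmetric matrix $N=W^\top(\nabla^2t(x)+\lambda I)W$ are polynomial in $(u,\lambda)$ and independent of $w$.

Let $x\in K$ and $\lambda=\lambda(x)$. Then $N$ is positive definite on the subspace $\{v:Wv\perp x\}$, which has codimension at most one. Hence $\dim\ker N\le1$.

Let $\delta_0=\det N$. For $1\le j\le d-k$, let $\delta_j$ be the minor obtained by deleting row and column $j$. Empty determinants equal $1$. If $\delta_0=0$ at a point of $K$, then $\operatorname{adj}N$ is symmetric of rank one, so it has a nonzero diagonal entry. Therefore the relatively open sets

$$
K^j=\{x\in K:\delta_j(u,\lambda(x))\ne0\},\qquad 0\le j\le d-k,
$$

cover $K$.

Use the coordinates $y=(u,\lambda)$ on $K^0$ and $y=(u,\lambda,w_j)$ on $K^j$ for $j\ge1$. Set (8) to zero, omit row $j$ if $j\ge1$, and apply Cramer's rule. This gives $x=R_j(y)$ for a rational map $R_j$ with denominator $\delta_j$.

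Let $Y_j$ be the set of $y$ such that $\delta_j\ne0$, $R_j(y)\in K$ and $\lambda(R_j(y))=\lambda$. Then $R_j\colon Y_j\to K^j$ is a homeomorphism, whose inverse reads off the coordinates.

By (2), after clearing denominators, $Y_j$ is described by polynomially many sign conditions in at most $k+2$ variables. Their degrees and coefficient lengths are polynomial in $n$. They can be computed by evaluation and interpolation in time $n^{O(k+1)}$.

*Gluing.* Call $R_j(C)$ a *piece* if $C$ is a component of $Y_j$. The pieces are connected and open in $K$, and they cover $K$. So the components of $K$ correspond to the components of the intersection graph of the pieces. This leads to the following procedure.

> **Procedure 3.2: Exact persistence test**
>
> 1. Compute the components of all sets $Y_j$ and the intersection graph of the pieces.
> 2. Find a piece containing a point of norm at most $r_0$. The pieces connected to it in the graph form $K_0$.
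> 3. If $s\in K_0$, return *persistent*.
> 4. If $\sigma(K_0)$ is an open interval with left endpoint at least $\sigma(s)$, return *not regular*. Otherwise return *transient*.

The interval $\sigma(K_0)$ is $(0,\infty)$ in cases (a) and (b), $[\bar\sigma,\infty)$ in case (c), and $(\bar\sigma,\infty)$ in case (d). So step 4 recognizes exactly the instances that are not regular. The other answers are correct by Corollary 2.4.

Two pieces meet if $R_i(y)=R_j(y')$ has a solution in the corresponding components. This is an emptiness test in at most $2k+4$ variables. The remaining steps need emptiness tests and projections in $O(k+1)$ variables, since $\sigma^2=\lambda^2/\|x\|^{2(p-1)}$ is rational in each chart. Fact (R3) gives the stated time. ∎

### 3.2 Removing the regularity assumption

Beyond a singular end, minimizer curves may branch or fill sets of higher dimension. They can still be followed under a stronger rank condition.

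**Theorem 3.3.** Fix $k$. Suppose that the terms of $t$ of degree at least three depend on $s$ only through $k$ linear forms. Then persistence can be decided in polynomial time on every instance, regular or not. In particular, this holds for all polynomials in any fixed dimension.

*Proof.* See Appendix B.1. ∎

## 4 The complexity of detection for general tensors

Some restriction on the tensors is necessary for the results of Section 3.

**Theorem 4.1.** For every fixed $p\ge3$, deciding persistence is PSPACE-complete on instances promised to be regular. Hardness holds even if $s$ is the first unit vector $e_1$ and is a nondegenerate minimizer.

Membership in PSPACE follows from Corollary 2.4; see Appendix B.2. For hardness we reduce from the truth of a quantified Boolean formula

$$
\Psi=Q_1x_1\cdots Q_\nu x_\nu\,G(x_1,\dots,x_\nu),
$$

which is PSPACE-complete [18]. Below, "poly" denotes a fixed polynomial in the length of $\Psi$, which may change between occurrences.

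### 4.1 Evaluating a formula with nested square roots

Call $F\colon\{0,1\}^\ell\to\{0,1\}^\ell$ *triangular* if $F(b)_j=b_j\oplus f_j(b_1,\dots,b_{j-1})$ for every $j$.

**Lemma 4.2.** Let $M=3\nu$. In polynomial time one can construct Boolean circuits $f_j$ for a triangular map $F$ such that $F^{2^M}(0)$ is $(0,\dots,0,1)$ if $\Psi$ is true, and $0$ otherwise.

*Proof.* The state contains a counter with octal digits $c_1,\dots,c_\nu$, where $c_1$ is the most significant. It also contains a bit $R_{0,0}$ of level $0$, and bits $R_{j,0},R_{j,1}$ of level $j$ for $1\le j\le\nu$. Put $x_0=0$ and $x_j=c_j\bmod2$. Call a prefix of the counter *active* if all its digits lie in $\{0,1,4,5\}$.

The map $F$ increments the counter modulo $8^\nu$. Reading the old counter, it also performs the following additions modulo two.

- If the whole counter is active, it adds $G(x_1,\dots,x_\nu)$ to $R_{\nu,x_\nu}$.
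- If the counter is $(c_1,\dots,c_j,2,0,\dots,0)$ with $0\le j<\nu$ and $(c_1,\dots,c_j)$ active, it adds to $R_{j,x_j}$ the conjunction of $R_{j+1,0}$ and $R_{j+1,1}$ when $Q_{j+1}=\forall$, and their disjunction otherwise.

List the counter bits first, starting with the least significant, and then the other bits by decreasing level. In this order $F$ is triangular.

Consider the $8^{\nu-j}$ consecutive steps with a given active prefix of length $j$, and suppose that all bits of level greater than $j$ start at zero. We claim that the only net change to the bits $R$ is to add to $R_{j,x_j}$ the truth value of the subformula in which $x_1,\dots,x_j$ are fixed.

This is immediate for $j=\nu$. For $j<\nu$, use downward induction and follow the digit $c_{j+1}$. The digits $0$ and $1$ write the two values of level $j+1$. The digit $2$ combines them, and the digits $4$ and $5$ erase them. The digits $3$, $6$ and $7$ do nothing. The case $j=0$ proves the lemma. ∎

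**Lemma 4.3.** In polynomial time one can construct a rational quadratic map $E\colon\mathbb R\times\mathbb R^D\to\mathbb R^D$ for which there is a continuous curve $w\colon[0,1]\to\mathbb R^D$ with the following properties.

1. $E(z,w(z))=0$, $w(0)=0$, $\|w(z)\|_\infty\le8$ and $E(1,0)=0$.
2. At $(1,0)$ and at each $(z,w(z))$, the Jacobian $\partial_wE$ has an inverse of norm at most $2^{\mathrm{poly}}$.
3. $w(1)=0$ if $\Psi$ is true, and $\|w(1)\|\ge2$ otherwise.

*Proof.* A bit will be the sign of a square root, which flips when the radicand winds around zero. Complex variables count as pairs of real ones.

*The equations.* First impose

$$
(1-iz)\zeta_0=1+iz,\qquad \zeta_{l+1}=\zeta_l^2\quad(0\le l\le M+1).
$$

Then $\zeta:=\zeta_{M+2}=e^{i\pi\theta}$, where $\pi\theta=2^{M+3}\arctan z$. As $z$ increases from $0$ to $1$, $\theta$ increases from $0$ to $2^{M+1}$.

For $j=1,\dots,\ell$, add the circuit $f_j$ with real inputs $b_1,\dots,b_{j-1}$. Use one variable and one equation per gate, writing the gates as $1$, $1-a$ and $aa'$. Call the output $o_j$, and add the equations

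$$
\rho_j=1-(1-\operatorname{Re}\zeta)\,o_j+i\operatorname{Im}\zeta,\qquad \omega_j^2=\rho_j,
$$

$$
h_j=\operatorname{Re}\omega_j+\operatorname{Im}\omega_j,\qquad \tilde h_j=h_j^2,\qquad b_j=\tfrac14(2-3h_j+h_j\tilde h_j).
$$

*The solution curve.* Put $\beta(l)=F^l(0)$. We show by induction on $j$ that there is a continuous solution starting at $\omega_j=1$ such that

- $b_j\in[0,1]$ throughout,
- $\omega_j=(-1)^{\beta_j(l)}$ at $\theta=2l$, and
- $b_j=\beta_j(l)$ at $\theta=2l$ and at $\theta=2l+1$.

The inputs of the $j$th circuit lie in $[0,1]$, so all its gates do too. Thus $|\rho_j|\le\sqrt2$. At even $\theta$ we have $\rho_j=1$. At $\theta=2l+1$ we have $\rho_j=(-1)^e$, where $e=f_j(\beta_1(l),\dots,\beta_{j-1}(l))$. At all other $\theta$, $\operatorname{Im}\rho_j=\sin\pi\theta\ne0$. Hence $\rho_j$ never vanishes and has a continuous square root.

On $[2l,2l+1]$ the radicand stays in the closed upper half-plane, and on $[2l+1,2l+2]$ in the closed lower one. Its argument therefore increases by $e\pi$ across each of these intervals, and $\omega_j$ is multiplied by $i^e$ each time. So $h_j=(-1)^{\beta_j(l)}$ at both $2l$ and $2l+1$, and $\omega_j=(-1)^{\beta_j(l+1)}$ at $2l+2$.

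Finally, $|h_j|\le2^{3/4}<2$, and

$$
4b_j=(h_j-1)^2(h_j+2),\qquad 4(1-b_j)=(h_j+1)^2(2-h_j).
$$

This completes the induction. All variables have modulus at most $4$.

*Conditioning.* Consider an interval on which all $|\rho_j|\ge1/2$. Start from $|d\zeta/d\theta|=\pi$ and differentiate the subsequent equations in order. Each has a bounded number of terms, so each increases the bound on the derivatives by at most a constant factor. Hence $|d\rho_j/d\theta|\le C^D$ for an absolute constant $C\geq 2$.

At integer $\theta$, all $|\rho_j|$ equal $1$. So none of them can fall below $1/2$ within distance $C^{-D}/2$ of an integer. At all other points, $|\rho_j|\ge|\sin\pi\theta|\ge C^{-D}$.

The Jacobian in the unknowns is block triangular with bounded entries. Its diagonal blocks have determinants of modulus $1+z^2$, $1$ or $4|\rho_j|$. By Cramer's rule, its inverse has norm $2^{O(D^2)}$.

*Normalization.* Let $w^0$ be the initial point of the curve. Let $w^1$ be the solution at $z=1$ with $\omega_1=\dots=\omega_{\ell-1}=1$ and $\omega_\ell=-1$. Both have entries in $\{0,\pm1\}$ and are found by evaluating the equations in order. The Jacobian bound holds at $w^1$, because all $\rho_j=1$ there.

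By Lemma 4.2, the curve ends at $w^1$ if $\Psi$ is true, and ends with $\omega_\ell=1$ otherwise. Substituting $w+(1-z)w^0+zw^1$ for the unknowns gives all three properties. ∎

### 4.2 Embedding the computation in an AR$p$ model

The regularization term acts on every variable. The next lemma shows that rescaling some of the variables makes its effect on them negligible, uniformly as the parameter tends to infinity.

**Lemma 4.4.** For each $p\ge3$ there is an integer $c$ with the following property. Let $P(x,y)$ be a polynomial of degree at most four, and let $\kappa\ge0$. Let $\gamma(\tau)=(x(\tau),y(\tau))$, $\tau\ge1$, be a continuous curve such that $x(\tau)\ne0$ and $\gamma(\tau)$ is stationary for $P+\frac{\tau}{p+1}\|x\|^{p+1}$.

Suppose that $\Lambda\ge2$ bounds the number of variables, the moduli of the coefficients of $P$, and the quantities $\kappa$, $\|\gamma(\tau)\|$ and $\|y(\tau)\|/\|x(\tau)\|$. Suppose also that $\nabla^2P(\gamma(\tau))\succeq I/\Lambda$. Put $\varepsilon=\Lambda^{-c}$ and

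$$
J_\tau(x,y)=P(x,y)+\kappa\big(\|(x,\varepsilon y)\|^4-\|x\|^4\big)+\frac{\tau}{p+1}\|(x,\varepsilon y)\|^{p+1}. \tag{9}
$$

Then there is a continuous curve $\tilde\gamma(\tau)$ of nondegenerate local minimizers of $J_\tau$ such that

$$
\|\tilde\gamma(\tau)-\gamma(\tau)\|\le1/\Lambda,\qquad \nabla^2P(\tilde\gamma(\tau))\succeq I/(2\Lambda).
$$

Moreover, $\tilde\gamma(\tau)=\gamma(\tau)$ whenever $\gamma(\tau)$ is stationary for $J_\tau$.

*Proof.* Implied constants depend only on $p$. Within distance one of the curve, the first three derivatives of $P$ are bounded by $\Lambda^{O(1)}$. So there is a radius $r=\Lambda^{-O(1)}\le1/\Lambda$ such that $\nabla^2P\succeq I/(2\Lambda)$ on each ball $B(\gamma(\tau),r)$.

On these balls, the middle term of (9) has gradient and Hessian of norm at most $\varepsilon^2\Lambda^{O(1)}$. The last term is convex. For large $c$, we obtain $\nabla^2J_\tau\succeq I/(4\Lambda)$ there.

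At $\gamma(\tau)=(x,y)$, stationarity gives $\tau\|x\|^p=\|\nabla P\|\le\Lambda^{O(1)}$. Since $\|y\|\le\Lambda\|x\|$,

$$
\tau\,\big\|\,\|(x,\varepsilon y)\|^{p-1}(x,\varepsilon^2y)-\|x\|^{p-1}(x,0)\big\|
\le\tau\|x\|^p\,\varepsilon^2\Lambda^{O(1)}.
$$

Hence $\|\nabla J_\tau(\gamma(\tau))\|\le\varepsilon^2\Lambda^{O(1)}<r/(8\Lambda)$ for large $c$, uniformly in $\tau$.

By strong convexity, $J_\tau$ is larger on the boundary of the ball than at its centre. It therefore has an interior minimizer $\tilde\gamma(\tau)$, which is its only stationary point in the ball. Uniqueness and the implicit function theorem give continuity. ∎

*Proof of hardness in Theorem 4.1.* *Step 1: a quartic polynomial.* With $E$ from Lemma 4.3, put

$$
P_1(z,w)=-2z+\tfrac12z^2+\|E(z,w)\|^2.
$$

The map $z\mapsto\tau=(2-z)/z^p$ is a decreasing bijection from $(0,1]$ to $[1,\infty)$. The point $\gamma(\tau)=(z,w(z))$ is stationary for $P_1+\frac\tau{p+1}|z|^{p+1}$.

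On this curve and at $(1,0)$, the Hessian of $P_1$ is the quadratic form

$$
(a,v)\mapsto a^2+2\|a\,\partial_zE+\partial_wE\,v\|^2,
$$

which is at least $2^{-\mathrm{poly}}\|(a,v)\|^2$. Moreover, $w'=-(\partial_wE)^{-1}\partial_zE$ and $w(0)=0$, so $\|w(z)\|\le2^{\mathrm{poly}}z$.

Apply Lemma 4.4 with $\kappa=0$ and an integer $\Lambda_1=2^{\mathrm{poly}}$. With the resulting $\varepsilon_1$, set

$$
t_1(z,v)=P_1(z,v/\varepsilon_1).
$$

Its model satisfies $m_\tau(z,\varepsilon_1w)=J_\tau(z,w)$. We obtain a curve $\psi_1(\tau)$, $\tau\ge1$, of nondegenerate local minimizers, on which $\nabla^2t_1\succeq I/(2\Lambda_1)$.

Also $\nabla t_1(0)=-2e_1$, $\nabla t_1(e_1)=-e_1$ and $\nabla^2t_1(e_1)\succ0$. So $e_1$ is a nondegenerate local minimizer of $m_1$. By Lemmas 4.3 and 4.4,

$$
\psi_1(1)=e_1\ \text{ if }\Psi\text{ is true},\qquad \|\psi_1(1)-e_1\|\ge\varepsilon_1\ \text{ otherwise}. \tag{10}
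$$

For $p\ge4$, the reduction outputs $(t_1,e_1)$.

*Step 2: a cubic polynomial for $p=3$.* Write the quartic part of $t_1(x)$ as $(x\otimes x)^\top S(x\otimes x)$ with $S$ rational and symmetric. Choose an integer $\kappa$ with $\|S\|+1\le\kappa\le2^{\mathrm{poly}}$, and put $B=\kappa I-S\succeq I$. Define

$$
q(x)=x\otimes x-x_1\,e_1\otimes e_1,\qquad P_2(x,y)=t_1(x)+(y-q(x))^\top B\,(y-q(x)).
$$

Then $q(0)=q(e_1)=0$, and the quartic part of $P_2$ is exactly $\kappa\|x\|^4$.

The curve $\gamma(\tau)=(\psi_1(\tau),q(\psi_1(\tau)))$ is stationary for $P_2+\frac\tau4\|x\|^4$. Along it, the Hessian of $P_2$ is the form

$$
(a,v)\mapsto a^\top\nabla^2t_1\,a+2(v-q'a)^\top B(v-q'a),
$$

where $q'$ is the Jacobian of $q$. This is again at least $2^{-\mathrm{poly}}\|(a,v)\|^2$. Furthermore, $\|q(x)\|\le(\|x\|+1)\|x\|$.

So Lemma 4.4 applies with this $\kappa$ and an integer $\Lambda_2=2^{\mathrm{poly}}\ge2/\varepsilon_1$. With the resulting $\varepsilon_2$, set

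$$
t_2(x,v)=P_2(x,v/\varepsilon_2)-\kappa\|x\|^4.
$$

This polynomial is cubic, has nonzero gradient at the origin, and its model satisfies

$$
m_{4\kappa+\tau}(x,\varepsilon_2y)=J_\tau(x,y).
$$

At $y=0$, the middle term of (9) has zero gradient and positive semidefinite Hessian. Also $\nabla P_2(e_1,0)=(-e_1,0)$ and $\nabla^2P_2(e_1,0)\succ0$. Hence $(e_1,0)$ is a nondegenerate local minimizer of $m_{4\kappa+1}$. By (10) and $1/\Lambda_2\le\varepsilon_1/2$, we have $\tilde\gamma(1)=(e_1,0)$ if and only if $\Psi$ is true. The reduction outputs $t_2$ and this point.

*Step 3: conclusion.* In both cases the instance is constructed in polynomial time, and $e_1$ is a nondegenerate local minimizer of $m_{\sigma_*}$ for some $\sigma_*>0$. There is a continuous curve $\psi$ of nondegenerate local minimizers on $[\sigma_*,\infty)$, and $\psi(\sigma_*)=e_1$ exactly when $\Psi$ is true.

This curve lies in $K$ and tends to the origin, so it lies in $K_0$. It cannot contain a fold. Thus it lies on the arc and $\sigma_*>\bar\sigma$, so the instance is regular. By Theorem 2.3, $\psi(\sigma_*)$ is the only persistent minimizer of $m_{\sigma_*}$. Therefore $e_1$ is persistent if and only if $\Psi$ is true. ∎

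## 5 Conclusions

The interval of persistent minimizers found in [9] is the univariate case of an arc that exists in every dimension. On regular instances, persistence is equivalent to membership in this arc. Membership can be decided in polynomial time when a bounded number of variables carry the higher-order terms in the sense of (7). For general tensors it is PSPACE-complete from order three onwards.

These results concern exact minimizers and worst-case bit complexity. We have not implemented the tests. The hard instances have exponentially large coefficients, so they do not conflict with the observed success of directional pre-rejection. Two questions remain open here: whether singular instances of bounded slice rank can be decided in polynomial time, and whether random perturbations make the general problem tractable.

## A Verification of Example 1.2

**The first polynomial.** Write $t=-ax+by^2-cx^2y$ with $(a,b,c)=(8,279,40)$. In the open positive quadrant, $Z$ is given by

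$$
\lambda=a/x+2cy,\qquad (2b+\lambda)y=cx^2.
$$

For each $x>0$ these equations have exactly one solution $y>0$. It is continuous in $x$ and tends to zero with $x$. The resulting curve contains $(4,1)$, where $\lambda=82$.

Put $r^2=x^2+y^2$. On the curve, $2cy^2<\lambda y<cx^2$. Consequently

$$
A_{11}>\frac{4cx^2y}{r^2},\qquad A_{22}>\frac{cx^2}{y},\qquad
|A_{12}|=\frac{2x(cr^2-\lambda y)}{r^2}<\frac{2cx^2}{r},
$$

and so $A\succ0$. The curve therefore lies on the persistent arc.

Now consider a global minimizer of $m_\sigma$. Stationarity excludes $x=0$, and changing the sign of $x$ excludes $x<0$. The equation $(2b+\lambda)y=cx^2$ then gives $y>0$. So the minimizer lies on the arc, where $\sigma$ is injective. Thus $(4,1)$ is the unique global minimizer of $m_{82/17}$.

On the other hand, $t(4\theta,\theta)=-32\theta+279\theta^2-640\theta^3$ has derivative $-32$ at $\theta=0$ and $31/4$ at $\theta=1/8$. By Corollary 2.5, the point $(4,1)$ is directionally transient.

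**The second polynomial.** For $t=-6x-y^3$, the positive $x$-axis lies in $Z$, with $\lambda=6/x$ and $A=\operatorname{diag}(3\lambda,\lambda)$. It is the persistent arc, and case (a) holds.

At $(1,2)$ we have $\lambda=6$ and

$$
A=\frac65\begin{pmatrix}7&4\\4&3\end{pmatrix}\succ0,
$$

so this point is a transient minimizer. For the restriction $t(\theta,2\theta)=-6\theta-8\theta^3$, the polynomials (1) are $-6-24\theta^2$ and $18+24\theta^2$. Neither has a real root, so the point is directionally persistent.

## B Theorem proofs

### B.1 Proof of Theorem 3.3

Let

$$
\Gamma=\{(\sigma,s):\sigma>0,\ s\text{ is a local minimizer of }m_\sigma\}.
$$

A *section* is a continuous curve in $\Gamma$ parametrized by its first coordinate. We must decide whether a section over $[\sigma_1,\infty)$ starts at the given point $P_1=(\sigma_1,s_1)$.

*Step 1: reduction to a bounded number of variables.* Linear algebra gives the subspace $\mathcal W$ of directions along which the terms of degree at least three are constant. Its complement $\mathcal U=\mathcal W^\perp$ has dimension at most $k$. If $\dim\mathcal W\le1$, then $d\le k+1$, and (R3) computes $\Gamma$ directly.

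Otherwise, let $H_{\mathcal W}$ be the compression of $H=\nabla^2t(0)$ to $\mathcal W$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. For $u\in\mathcal U$ and $w\in\mathcal W$,

$$
t(u+w)=t(u)+(g+Hu)^\top w+\tfrac12w^\top H_{\mathcal W}w.
$$

At a local minimizer $s$, the form $H_{\mathcal W}+\lambda(s)I$ is semidefinite on $\mathcal W\cap s^\perp$. The Courant–Fischer theorem gives

$$
\lambda(s)\ge-\mu_2. \tag{11}
$$

Let $\mathcal W_+$ be the sum of the eigenspaces with eigenvalues greater than $\mu_2$. Let $\mathcal W_0$ consist of the vectors in the $\mu_2$-eigenspace that are orthogonal to $g$ and to $H\mathcal U$. The orthogonal complement of $\mathcal W_0\oplus\mathcal W_+$ in $\mathbb R^d$ has dimension at most $k+1+(k+1)$.

The models depend on the component $w_0\in\mathcal W_0$ only through its norm. If $\mathcal W_0\ne\{0\}$, replace it by a line in $\mathcal W_0$ containing the corresponding component of $s_1$. This preserves local minimality, since the norm is a continuous open map from any nonzero Euclidean space onto $[0,\infty)$. It also preserves persistence: any section can be moved into the smaller space by replacing $w_0$ with $\|w_0\|$ times a suitable fixed unit vector.

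We may now write $s=x+w_+$, where $w_+\in\mathcal W_+$ and $x$ ranges over a space of dimension at most $2k+3$. Put $\lambda=\sigma\|s\|^{p-1}$. Let $\Sigma$ be the set of $(\sigma,s)$ with $\sigma>0$ such that

$$
H_{\mathcal W}+\lambda I\succ0\text{ on }\mathcal W_+,\qquad
(H_{\mathcal W}+\lambda I)w_+=-\Pi_+(g+Hu),
$$

where $\Pi_+$ is the projection onto $\mathcal W_+$. The equation says that $\nabla_{w_+}m_\sigma=0$. By (11), $\Gamma\subset\Sigma$.

On $\Sigma$, the vector $w_+$ is a rational function of $(x,\lambda)$. So $(\sigma,x,\lambda)$ are global coordinates for $\Sigma$. Also, the Hessian of $m_\sigma$ in $w_+$ is positive definite there. By the implicit function theorem, the slice of $\Sigma$ at fixed $\sigma$ is locally the graph of the partial minimizer in $w_+$. Hence a point of $\Sigma$ belongs to $\Gamma$ exactly when it locally minimizes $m_\sigma$ on that slice.

This describes $\Gamma$ in the new coordinates by a first-order formula of polynomial size and degree with $O(k+1)$ variables. The linear algebra takes place in $\mathbb Q(\mu_1,\mu_2)$, which has degree at most $d^2$, and so takes polynomial time. The numbers $\mu_1,\mu_2$ can be represented by two more variables. By (R3), we obtain a quantifier-free description of $\Gamma$ in polynomial time.

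*Step 2: searching for a section.* Compute a cylindrical decomposition adapted to $\Gamma$, with $\sigma$ as first coordinate. Call a cell in $\Gamma$ a *band* if it projects onto an open interval. A band is semialgebraically homeomorphic, by a map preserving $\sigma$, to the product of that interval and a cube.

For a band $C$, let $C^+$ consist of the points $P\in\Gamma$ that are limits of points of $C$ with first coordinate greater than that of $P$. Define $C^-$ in the same way with smaller first coordinates.

Suppose that $P\in C^+$, $Q\in C^-$ and $\sigma(P)<\sigma(Q)$. Then a semialgebraic section joins $P$ to $Q$ through $C$. Indeed, curve selection gives curves leaving $P$ and entering $Q$. After shortening them, $\sigma$ is strictly monotone on each. The product structure of $C$ lets us join the two pieces.

Let $T(C,C')$ be the projection of $C^-\cap C'^+$ onto the $\sigma$-axis. We claim that $s_1$ is persistent if and only if there are bands $C_1,\dots,C_m$ and numbers $\sigma_1<\sigma_2<\dots<\sigma_m$ such that

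$$
P_1\in C_1^+,\qquad \sigma_i\in T(C_{i-1},C_i)\quad(2\le i\le m),\qquad \sigma\text{ is unbounded on }C_m. \tag{12}
$$

Given (12), join consecutive transition points as above, and then continue to infinity within $C_m$. This produces the required section.

Conversely, suppose a section exists. By (R2), $\Gamma$ is trivial over finitely many open intervals that cover all but finitely many values. Over each interval the section stays in one component, which is a product with a connected semialgebraic fibre. The same joining argument replaces the section by a semialgebraic one, with the same values at $\sigma_1$ and at the exceptional points. A semialgebraic section changes cells finitely often, which gives (12).

By (R3), all sets $T(C,C')$ can be computed in polynomial time. Their boundary points divide $(\sigma_1,\infty)$ into polynomially many points and open intervals. Start with the bands $C$ for which $P_1\in C^+$, and process these pieces in increasing order. At a point, add the bands reachable by one available transition. On an open interval, add those reachable by any number of available transitions. Then (12) holds exactly when a band with unbounded $\sigma$ is reached. ∎

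### B.2 Proof of membership in Theorem 4.1

By Lemma 2.2, the component of the origin in $K\cup\{0\}$ is $K_0\cup\{0\}$. By Corollary 2.4, it suffices to decide whether $s$ and $0$ are connected in $K\cup\{0\}$.

The matrix

$$
\tilde A(x)=\|x\|^4A(x)=\|x\|^4\nabla^2t(x)-(\nabla t(x)^\top x)\big(\|x\|^2I+(p-1)xx^\top\big)
$$

is polynomial in $x$. By (2), the set $K\cup\{0\}$ is described by sign conditions on

$$
\|x\|^2,\qquad \nabla t^\top x,\qquad \|x\|^2\nabla t-(\nabla t^\top x)x,\qquad \det(\tilde A+xx^\top),
$$

and on the coefficients of $\mu\mapsto\det(\tilde A+\mu I)$.

The Faddeev–LeVerrier recurrence computes these determinants by arithmetic circuits of polynomial size, whose intermediate values at $0$ and $s$ have polynomial bit length. Introduce one variable and one equation of degree at most two for each gate. The resulting set is the graph of a polynomial map over $K\cup\{0\}$, so it is homeomorphic to $K\cup\{0\}$. It has a description of polynomial size and degree two, and (R4) completes the proof. ∎
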